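# ON THE PIXEL COMPLEXITY OF CRAIG'S CRITERION FOR HYPERSPECTRAL UNMIXING: A STATISTICAL ANALYSIS FOR THREE OR MORE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion estimates the endmembers of a scene by the vertices of the smallest simplex containing the pixels. With $N\ge3$ endmembers and unlimited data, it is known to succeed once the purity level $\rho$ exceeds $1/\sqrt{N-1}$. We determine how many pixels are needed. The data are noise-free, and the abundances are independent, with a common law that dominates $\kappa$ times the uniform law on the abundances of norm at most $\rho$. Put $\tau^{-2}=(N-1)\rho^2-1$. For every $N\ge3$, every $\rho$ above the limit and every small $\varepsilon$, we prove that
$$\frac1\kappa\Big(1+\frac{\tau^2}{N}\Big)^{N/2}\Big[\log(2+\tau)+\frac1{(1+\tau)\varepsilon}\Big]$$
pixels are, up to a fixed power of $N$, *sufficient* for Craig's criterion to reach error $\varepsilon$, and *necessary* in the worst case for any estimator. Thus, for fixed $\kappa$ and $\varepsilon$, polynomially many pixels suffice if and only if $\tau^2=O(\log N)$. For $L$ pixels with $\log N=o(\log \kappa L)$, we also find the critical purity margin with its exact asymptotic constant.

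***Index Terms*—** Hyperspectral unmixing, minimum volume enclosing simplex, purity level, sample complexity, phase transition

## 1. INTRODUCTION

Hyperspectral unmixing (HU) recovers the signatures of the materials in a scene (endmembers) and their proportions (abundances) from mixed pixels. Craig [1] proposed to read the endmembers off the minimum volume enclosing simplex (MVES) of the data. Lin, Ambikapathi, Li and Chi [2] analyzed this criterion for three endmembers and infinitely many random pixels. They showed that a purity level above $1/\sqrt2$ is necessary, and almost surely sufficient, for endmember identifiability (EI). The limit for general $N$ is $1/\sqrt{N-1}$ [3], and the closely related sufficiently scattered condition was used in [4].

These results give no information on the number of pixels. The sufficient conditions of [3], [4] require pixels lying exactly on the facets of the true simplex, so they almost surely fail for a finite sample from a density. The perturbation bounds of [5] are deterministic and do not locate a sampling threshold. Finite-sample bounds are known for data uniform on the *whole* simplex [6]–[8]. In particular, $O(\varepsilon^{-1}N^2\log(N/\varepsilon))$ pixels then give total variation error $\varepsilon$ [6]. That model has purity level $1$.

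In this work we replace the infinite-data theorem of [2] by two-sided bounds on the number of pixels. They hold for all $N\ge3$ and all purity levels above the limit, with constants independent of $N$, and the lower bounds apply to every estimator. We assume a lower bound on the abundance density where [2] assumes only positivity. Some such assumption is unavoidable, since a positive density may put arbitrarily little mass near the facets.

Several tools are borrowed. The idea of rotating the simplex about its inscribed ball comes from [2], [3]. The inequality $\Delta\ge0$ in Lemma 1 is Gerber's [9]. Lemma 2 is a change-of-measure argument based on Grünbaum's inequality, and the converse uses the second moment method familiar from planted problems, e.g., [10].

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\mathbf 1$ the all-one vector, $\circ$ the entrywise product and $\mathbf A^\dagger$ the pseudoinverse. $\Omega_k$ is the volume of the unit ball of $\mathbb R^k$, and $\mathsf H$ is the Haar probability measure on the orthogonal group $O(d)$. The letters $c,C$ denote positive *universal* constants that may change from line to line, while numbered constants are fixed. We write $a\asymp b$ if $cb\le a\le Cb$.

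## 2. SIGNAL MODEL AND ASSUMPTIONS

The pixels obey the noise-free model
$$\mathbf x_n=\mathbf A\mathbf s_n,\qquad n=1,\dots,L, \tag{1}$$
where (A1) $\mathbf s_n\ge\mathbf 0$; (A2) $\mathbf 1^T\mathbf s_n=1$; (A3) $\mathbf A\in\mathbb R^{M\times N}$ has full column rank, and $N\ge3$ is known.

**Definitions and Properties:**

- Let $\mathcal T_e=\mathsf{conv}\{\mathbf e_1,\dots,\mathbf e_N\}$, $\mathcal T_a=\mathbf A\mathcal T_e$ and $\mathcal R(\rho)=\{\mathbf s\in\mathcal T_e:\|\mathbf s\|\le\rho\}$.

- Let $d=N-1$ and $\rho\in(1/\sqrt d,1]$. The *purity margin* is $\tau^{-2}\triangleq d\rho^2-1$. Put $\beta\triangleq d(d-1)/(2N)$, so that $\beta\ge d/6$ and $N\beta=\dim O(d)$.

- The error of an estimate is $\mathsf{Err}\triangleq\min_{\boldsymbol\Pi}\|\mathbf A^\dagger\hat{\mathbf A}-\boldsymbol\Pi\|_F$, where $\boldsymbol\Pi$ ranges over permutation matrices.

- A *candidate* is a $d$-simplex in $\mathsf{aff}\,\mathcal T_a$ that contains all pixels and has volume at most $\mathrm{vol}(\mathcal T_a)$. Its error is that of its vertex matrix. Every MVES is a candidate.

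- Fix unit vectors $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^d$ with mutual inner products $-1/d$. Their matrix satisfies $\mathbf U\mathbf 1=\mathbf 0$ and $\mathbf U\mathbf U^T=(N/d)\mathbf I$. We use the coordinates $\mathbf z\in\mathbb R^d$ given by
$$N\mathbf s=\mathbf 1-\mathbf U^T\mathbf z/r,\qquad r\triangleq\frac{\tau}{\sqrt{N+\tau^2}}\ge\frac1d,\qquad \frac{r^2}{\tau^2}=\frac{1-r^2}{N}. \tag{2}$$
The constraint $\|\mathbf s\|\le\rho$ becomes the unit ball $\mathcal B$, the simplex $\mathcal T_e$ becomes $\mathcal T=\{\mathbf z:\mathbf U^T\mathbf z\le r\mathbf 1\}$, and $\mathcal R(\rho)$ becomes $\mathcal K=\mathcal B\cap\mathcal T$. Affine maps preserve volume ratios, so candidates can be studied in these coordinates.

- Let $\nu$ be the uniform law on $\mathcal B$. For a unit vector $\mathbf v$, put $\mathsf{Cap}(\mathbf v,h)=\{\mathbf z\in\mathcal B:\mathbf v^T\mathbf z>h\}$, $F(h)=\nu(\mathsf{Cap}(\mathbf v,h))$ and $p\triangleq F(r)$. Note that $-F'(h)=(\Omega_{d-1}/\Omega_d)(1-h^2)_+^{(d-1)/2}$, with $\Omega_{d-1}/\Omega_d\asymp\sqrt N$.

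- Let $\delta(\mathbf v)\le\pi/2$ be the angle from $\mathbf v$ to the nearest $\mathbf u_i$.

**Definition 1** *(Purity Level with Weight) The data have purity level $\rho$ with weight $\kappa\in(0,1]$ if the $\mathbf s_n$ are independent with a common law $\mu$ on $\mathcal T_e$ such that*
$$\text{(A4)}\qquad\mu(\mathcal D)\ge\kappa\,\mathrm{vol}(\mathcal D)/\mathrm{vol}(\mathcal R(\rho))\quad\text{for all Borel }\mathcal D\subseteq\mathcal R(\rho).$$

The following two properties are proved in Appendix 4.1.

**Property 1** *Let $\mathbf v,\mathbf v'$ be unit vectors at angle $\theta$.*

(P1): *If $\mathbf z\in\mathcal B$, $h\ge0$ and $\mathbf v^T\mathbf z\le h$, then $\mathbf v'^T\mathbf z\le h+\theta(1-h^2)_+^{1/2}$.*

(P2): *If $\tau\ge1$, then $p\asymp(1-r^2)^{d/2}/\tau=(1+\tau^2/N)^{-N/2}(\tau^{-2}+N^{-1})^{1/2}$.*

(P3): *If $\tau\ge1$, the intersection of $\mathsf{Cap}(\mathbf v,r)$ and $\mathsf{Cap}(\mathbf v',r)$ has $\nu$-measure at most $pe^{-\tau^2\theta^2/12}$, and their difference has measure at most $Cp\tau\theta$.*

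**Property 2** *Let $\theta>0$ and $0\le k\le N$.*

(P4): $\mathsf H\{\mathbf Q:\delta(\mathbf Q\mathbf u_j)\le\theta\text{ for at least }k\text{ indices }j\}\le(C\theta)^{k\beta}$.

(P5): *For $\theta\le1$, an operator-norm ball of radius $\theta$ in $O(d)$ has measure at least $(c\theta)^{N\beta}$.*

## 3. ENDMEMBER IDENTIFIABILITY OF MVES FROM FINITELY MANY PIXELS

**Theorem 1** *There are universal constants $c,C,C_0,\varepsilon_0>0$ such that the following hold under (A1)–(A4), for all $N\ge3$, $\rho\in(1/\sqrt{N-1},1]$, $\kappa\in(0,1]$, $\varepsilon\in(0,\varepsilon_0]$ and $t\ge1$. Put*
$$\Psi\triangleq\Big(1+\frac{\tau^2}N\Big)^{N/2}\Big[\log(2+\tau)+\frac1{(1+\tau)\varepsilon}\Big].$$

(S1): *If $\kappa L\le N^{-C}\Psi$, then every estimator has $\Pr\{\mathsf{Err}>\varepsilon\}\ge1/3$ for some $(\mathbf A,\mu)$.*

(S2): *If $\kappa L\ge N^Ct\Psi$, then for every $(\mathbf A,\mu)$, with probability at least $1-3e^{-t}$, all candidates have $\mathsf{Err}\le\varepsilon$.*

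*Assume further that $\tau^2\ge C_0\log N$, and put $\lambda\triangleq\kappa Lp$ and $\ell\triangleq\log\big(c\tau/\sqrt{\log(N\tau)}\big)$.*

(S3): *If $\lambda\le\beta\ell-t$, then every estimator has $\Pr\{\mathsf{Err}\le\varepsilon\sqrt N\}\le(C\varepsilon)^{N\beta/4}+e^{-t/2}$ for some $(\mathbf A,\mu)$.*

(S4): *If $\lambda\ge\beta\log\tau+CN\big(N\log(N\log\tau)+t\big)$, then for every $(\mathbf A,\mu)$, with probability at least $1-3e^{-t}$, all candidates have $\mathsf{Err}\le CN(N\log N+t)/(\tau\lambda)$.*

*Proof:* We begin with sufficiency. Two regimes are treated together, each with a scale $\omega$ and a mass $q$:

- *Low purity:* $\tau^2\ge C_0\log N$. Put $\omega=\tau$ and $q=p$.
- *High purity:* $\tau^2<C_0\log N$ and $N\ge N_0$. Put $\omega=1$ and $q=e^{-C_1(1+\tau^2)}$.

Here $C_0,C_1$ are large, and $N_0$ is large in terms of $C_0$. In both regimes let
$$\lambda=\kappa Lq,\qquad h(y)=r(1+y/\omega^2),\qquad\phi(\mathbf v)=\min\{1,\omega\,\delta(\mathbf v)\}.$$
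The first lemma is deterministic.

**Lemma 1** *Let $\mathcal T'=\{\mathbf z:\mathbf v_j^T\mathbf z\le h_j,\ j=1,\dots,N\}$ be a simplex with unit normals $\mathbf V=[\mathbf v_1,\dots,\mathbf v_N]$ and $h_j>0$.*

(L1): *If $\mathrm{vol}(\mathcal T')\le\mathrm{vol}(\mathcal T)$, then $\Delta\triangleq-\sum_j\log(h_j/r)\ge0$, and $\|\mathbf V-\mathbf Q\mathbf U\|_F\le5\sqrt\Delta$ for some $\mathbf Q\in O(d)$.*

(L2): *If $\eta\triangleq\sum_j(\|\mathbf v_j-\mathbf u_j\|+|h_j/r-1|)\le c$, then $\mathcal T'$ has $\mathsf{Err}\le C\eta$.*

See Appendix 4.2 for the proof. Next we bound the mass beyond a hyperplane. At high purity $\mathcal K$ can be an exponentially small part of both $\mathcal B$ and $\mathcal T$, so direct comparison with either set fails. The following lemma takes its place.

**Lemma 2** *Let $b>0$ and $k\ge C(1+b^{-2})$. Let $\mathbf S$ be uniform on $\{\mathbf S\in\mathbb R^k:\mathbf S\ge\mathbf 0,\ \mathbf 1^T\mathbf S=k,\ \|\mathbf S-\mathbf 1\|^2\le kb^2\}$. Suppose $\mathbf 1^T\mathbf f=0$, $\|\mathbf f\|\le2$ and $\min_if_i\ge-0.99$. Then, for every $\mathbf g\in\mathbb R^k$,*
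$$\Pr\{\mathbf g^T\mathbf S\ge\mathbf g^T(\mathbf 1+\mathbf f)\}\ge e^{-C(1+b^{-2})}.$$

**Lemma 3** *In either regime, let $\mathbf z$ be uniform on $\mathcal K$. For every unit $\mathbf v$ and $-\omega/2\le y\le\phi(\mathbf v)/50$,*
$$\Pr\{\mathbf v^T\mathbf z>h(y)\}\ge cq\,(\phi(\mathbf v)/50-y).$$

These lemmas are proved in Appendices 4.3 and 4.4. Define $y(\mathbf v)$ by $h(y(\mathbf v))=\max\{\mathbf v^T\mathbf z_n:\mathbf z_n\in\mathcal B\}$, with $\max\emptyset=-\infty$. For $y$ as in Lemma 3, (A4) gives
$$\Pr\{y(\mathbf v)\le y\}\le e^{-c\lambda(\phi(\mathbf v)/50-y)}. \tag{3}$$
Moreover, let $0\le Y\le\omega^2$, $y\ge-Y$ and $\mathbf z\in\mathcal B$, and let $\mathbf v,\mathbf v'$ be at angle $\theta$. Then
$$\mathbf v^T\mathbf z\le h(y)\ \Longrightarrow\ \mathbf v'^T\mathbf z\le h\big(y+(N+2Y)\omega\theta\big). \tag{4}$$
This follows from (P1), using $1-h(y)^2\le(N+2Y)r^2/\tau^2$ at low purity and $r\ge1/d$ at high purity.

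Let $\theta_1=C_2\sqrt N/\omega$, where $C_2\ge2$ is fixed in Appendix 4.6. The next lemma controls directions within $\theta_1$ of a true normal, and the one after it excludes all other directions.

**Lemma 4** *Suppose $\xi\triangleq C(N\log N+t)/\lambda\le1$. With probability at least $1-e^{-t}$, we have $y(\mathbf v)\ge(\phi(\mathbf v)-\xi)/100$ for all $\mathbf v$ with $\delta(\mathbf v)\le\theta_1$.*

**Lemma 5** *Under the hypothesis of (S4), with probability at least $1-2e^{-t}$, every facet normal $\mathbf v_j$ of every candidate has $\delta(\mathbf v_j)\le\theta_1$.*

The proofs are in Appendices 4.5 and 4.6. At high purity $\theta_1>\pi/2$, so the conclusion of Lemma 5 is automatic.

Suppose that both conclusions hold and $N\xi\le c$. Every candidate has $h_j\ge h(y(\mathbf v_j))>0$, and hence
$$\log(h_j/r)\ge\frac{\phi(\mathbf v_j)/2-2\xi}{100\,\omega^2}.$$
By (L1) the left sides have a nonpositive sum. Therefore
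$$\sum_j\phi(\mathbf v_j)\le4N\xi<1,\qquad\Delta\le\sum_j|\log(h_j/r)|\le N\xi/\omega^2 .$$
The first bound gives $\sum_j\delta(\mathbf v_j)\le4N\xi/\omega$. By the second bound and (L1), the $\mathbf v_j$ are at mutual angles above $\pi/3$, so their nearest $\mathbf u_i$ are distinct. After relabeling, (L2) yields
$$\mathsf{Err}\le\frac{CN\xi}{\omega}\le\frac{CN(N\log N+t)}{\omega\lambda}. \tag{5}$$
The hypothesis of (S4) implies $N\xi\le c$, so (S4) is proved.

Now consider (S2). At low purity its hypothesis and (P2) give $\lambda\ge cN^{C-1}t\,(\log\tau+1/(\tau\varepsilon))$, so (S4) applies and gives error at most $\varepsilon$. At high purity $1/q$ is at most a fixed power of $N$ and $\Psi\ge c/(N\varepsilon)$, so (5) does the same. There remains the case $N<N_0$, $\tau^2<C_0\log N$. Here we lower $\rho$ until $\tau^2=C_0\log N$. Then (A4) holds with weight $c\kappa$, and $\Psi$ changes by a bounded factor. This proves (S2).

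For necessity we use the abundance law
$$\mu=\kappa\,\mathrm{Unif}(\mathcal K)+(1-\kappa)\,\mathrm{Unif}(r\mathcal B),$$
which also has purity level $\rho$ in the sense of [2]. For $\mathbf Q\in O(d)$ put $\mathbf G_{\mathbf Q}=(\mathbf 1\mathbf 1^T+d\,\mathbf U^T\mathbf Q\mathbf U)/N$. These are exactly the orthogonal matrices fixing $\mathbf 1$, and $\mathbf U\mathbf G_{\mathbf Q}=\mathbf Q\mathbf U$. Fix $\mathbf A_0$ satisfying (A3), and let $\mathbf A_{\mathbf Q}=\mathbf A_0\mathbf G_{\mathbf Q}$. In the coordinates of $\mathbf A_0$, a pixel generated by $\mathbf A_{\mathbf Q}$ has law $\kappa\,\mathrm{Unif}(\mathbf Q\mathcal K)+(1-\kappa)\,\mathrm{Unif}(r\mathcal B)$. If one estimate has error at most $\alpha$ for both $\mathbf A_{\mathbf Q}$ and $\mathbf A_{\mathbf Q'}$, the triangle inequality gives a permutation $\boldsymbol\Pi$ with
$$\|\mathbf G_{\mathbf Q^T\mathbf Q'}-\boldsymbol\Pi\|_F\le2\alpha,\qquad\|\mathbf Q^T\mathbf Q'\mathbf U-\mathbf U\boldsymbol\Pi\|_F\le3\alpha. \tag{6}$$

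We may tell the estimator which mixture component produced each pixel. Let $\mathbb E_0$ refer to the model with $\nu$ in place of $\mathrm{Unif}(\mathbf Q\mathcal K)$, and let $\Lambda_{\mathbf Q}$ be the likelihood ratio of the labeled sample with respect to that model.

**Lemma 6** *Under the hypothesis of (S3), every measurable $\mathcal E\subseteq O(d)$ satisfies*
$$\iint_{\mathbf Q^T\mathbf Q'\in\mathcal E}\mathbb E_0[\Lambda_{\mathbf Q}\Lambda_{\mathbf Q'}]\,d\mathsf H\,d\mathsf H\le e\,\mathsf H(\mathcal E)+e^{-t}.$$

See Appendix 4.7 for the proof. Let $\mathcal Q$ be the data-dependent set of those $\mathbf Q$ for which the estimate has error at most $\alpha=\varepsilon\sqrt N$. Let $\mathcal E$ be the set of $\mathbf Q$ with $\delta(\mathbf Q\mathbf u_j)\le7\varepsilon$ for at least $N/2$ indices. By (6), $\mathbf Q,\mathbf Q'\in\mathcal Q$ implies $\mathbf Q^T\mathbf Q'\in\mathcal E$. The success probability averaged over $\mathbf Q$ is $\mathbb E_0\int_{\mathcal Q}\Lambda_{\mathbf Q}\,d\mathsf H$. By Lemma 6 and (P4), its square is at most
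$$\mathbb E_0\Big(\int_{\mathcal Q}\Lambda_{\mathbf Q}\,d\mathsf H\Big)^2\le e(C\varepsilon)^{N\beta/2}+e^{-t}.$$
This proves (S3).

For (S1), let $\mathbf G_{\mathbf Q}$ rotate the first three coordinates by the angle $2\varepsilon$ about $\mathbf e_1+\mathbf e_2+\mathbf e_3$. By (6), no estimate has error at most $\varepsilon$ for both $\mathbf A_0$ and $\mathbf A_{\mathbf Q}$. The two sample laws are at total variation distance at most $\kappa L\zeta$, where $\zeta=\nu(\mathbf Q\mathcal K\setminus\mathcal K)/\nu(\mathcal K)\le1$. So the conclusion of (S1) holds whenever $\kappa L\zeta\le1/3$.

Since $\mathbf Q\mathcal K\subseteq(1+2\varepsilon/r)\mathcal K$, we always have $\zeta\le CN^2\varepsilon$. This settles the case $\tau^2<C_0\log N$, where $\varepsilon\Psi$ is at most a fixed power of $N$.

At low purity, (P2) gives $p\le C2^{-\min\{\tau^2,N\}/3}/\tau$, so
$$N^2p\le C/\tau,\qquad\nu(\mathcal K)\ge1-Np\ge3/4. \tag{7}$$
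Only three normals move, so (P3) gives $\zeta\le Cp\tau\varepsilon$. Also, for large $C_0$,
$$\ell\ge24,\qquad\log\tau\le2\ell+\log N+C\le CN\ell. \tag{8}$$
By (P2) and (8), the hypothesis of (S1) implies either $\lambda\le c/(\tau\varepsilon)$ or $\lambda\le\beta\ell/2$. In the first case $\kappa L\zeta\le1/3$. In the second case (S3) applies with $t=4$, and bounds the success probability by $2/3$ when $\varepsilon_0$ is small. ■

**Corollary 1** *Assume (A1)–(A4).*

(C1): *Fix $\kappa$ and $\varepsilon\le\varepsilon_0$, and let $\rho$ depend on $N$. If $\tau^2=O(\log N)$, polynomially many pixels suffice for the MVES to have error at most $\varepsilon$ with probability $0.9$. Otherwise no estimator achieves this for all $(\mathbf A,\mu)$.*

(C2): *Let $\tilde L=\kappa L\to\infty$, and let $N\ge3$ vary with $\log N=o(\log\tilde L)$. Put*
$$\tau_c^2\triangleq N\Big[\Big(\frac{\tilde L}{c_N\log\tilde L}\Big)^{2/N}-1\Big],\qquad c_N\triangleq\beta\,\frac{\Omega_{N-1}}{\Omega_{N-2}},$$
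*and suppose $(N-1)\rho^2-1=\chi/\tau_c^2$ for a fixed $\chi>0$. If $\chi>1$, the error of the MVES tends to $0$ in probability. If $\chi<1$ and $\varepsilon\le\varepsilon_0$, every estimator has $\Pr\{\mathsf{Err}\le\varepsilon\sqrt N\}\le(C\varepsilon)^{1/4}+o(1)$ for some $(\mathbf A,\mu)$.*

*Proof:* (C1) follows from (S1), (S2) and $2^{\min\{\tau^2,N\}/2}\le(1+\tau^2/N)^{N/2}\le e^{\tau^2/2}$.

For (C2), note that $c_N\asymp\sqrt N$ and $\tau_c^2\ge2\log(\tilde L/(c_N\log\tilde L))$. Thus $\tau^2/\log N\to\infty$ and $\ell\to\infty$. By passing to subsequences, we may assume that $N$ is constant or tends to infinity.

If $N$ is constant, then $p\sim\Omega_{N-2}(1-r^2)^{N/2}/(N\Omega_{N-1})$ and $\ell\sim\log\tau\sim(\log\tilde L)/N$. Hence $\lambda/(\beta\log\tau)\to\chi^{N/2}$. Apply (S3) or (S4) with $t=\sqrt{\log\tau}$.

If $N\to\infty$, then (P2) gives
$$\log\frac{\lambda}{\log\tilde L}=\frac N2\log\frac{1+\tau_c^2/N}{1+\tau_c^2/(\chi N)}+O(\log N).$$
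The first term has the sign of $\chi-1$, and its size is at least a $\chi$-dependent multiple of $\min\{N,\tau_c^2\}\gg\log N$. Also $c(\log\tilde L)/N\le\log\tau\le C\log\tilde L$. For $\chi>1$, apply (S4) with $t=\log\tilde L$. For $\chi<1$, (8) gives $\lambda=o(\ell)$, so (S3) applies with $t=\beta\ell/2$. ■

For $N=3$, the critical purity level in (C2) is
$$\frac1{\sqrt2}+\frac{1+o(1)}{6\sqrt2}\Big(\frac{\pi\log\tilde L}{6\tilde L}\Big)^{2/3}.$$
When $N\gg\log\tilde L\gg\log N$, the critical margin is instead asymptotic to $1/(2\log\tilde L)$.

## 4. APPENDIX

### 4.1. Proof of Properties 1 and 2:

(P1): We may assume $h=\cos\alpha$ with $\alpha\in[0,\pi/2]$. We have $\mathbf v'^T\mathbf z\le\cos(\arccos(\mathbf v^T\mathbf z)-\theta)$. For $\theta\le\alpha$ this is at most $\cos(\alpha-\theta)\le h+\theta\sin\alpha$. For $\theta>\alpha$ we have $h+\theta\sin\alpha\ge1$.

(P2), (P3): Under $\nu$, the projection $\mathbf x$ of $\mathbf z$ on a plane has density $\frac d{2\pi}(1-\|\mathbf x\|^2)^{(d-2)/2}$ on the unit disc. In polar coordinates, the intersection of the two caps has measure
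$$\frac{(1-r^2)^{d/2}}\pi\int_{\theta/2}^{\pi/2}\psi(\alpha)\,d\alpha,\qquad\psi(\alpha)=\Big(1-\frac{\tau^2\tan^2\alpha}N\Big)_+^{d/2}.$$
For $\theta=0$ this is $p$. The bounds $1-\frac12\tau^2\tan^2\alpha\le\psi(\alpha)\le e^{-\tau^2\alpha^2/3}$ give (P2), and $\psi\le1$ gives the bound on the difference. Superadditivity of $\tan^2$ gives $\psi(\alpha+\theta/2)\le\psi(\alpha)\psi(\theta/2)$, which bounds the intersection.

(P4): We may assume $\theta$ is small. There are at most $N^{2k}\le C^{k\beta}$ ways to choose $k$ indices and their target normals. Given $j-1$ of the rotated vectors, with $j<d$, the next is uniform on a $(d-j)$-sphere of squared radius $\frac Nd\cdot\frac{N-j}{N-j+1}\ge\frac12$. It lies within $\theta$ of its target with probability at most $(C\theta)^{d-j}$. Finally $\sum_{j\le k}(d-j)_+\ge k\beta$, because the terms are nonincreasing and the first $N$ of them sum to $N\beta$.

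(P5): This is standard (cf. [11]). Each component of $O(d)$ is a 1-Lipschitz image, through the exponential map, of the skew-symmetric matrices of norm at most $\pi$. So $2(1+2\pi/\theta)^{N\beta}$ balls of radius $\theta$ cover $O(d)$, and all have the same measure. ■

### 4.2. Proof of Lemma 1:

The barycentric coordinates of $\mathcal T'$ are $g_j(h_j-\mathbf v_j^T\mathbf z)$, where $g_j>0$, $\mathbf V\mathbf g=\mathbf 0$ and $\sum_jg_jh_j=1$.

(L1): For every $i$, $1/(d!\,\mathrm{vol}(\mathcal T'))=|\det(g_j\mathbf v_j)_{j\ne i}|$. By the Cauchy–Binet formula, this equals $\det(\mathbf V\mathbf V^T)^{1/2}\prod_jg_j/\|\mathbf g\|$. Let $\bar g$ be the geometric mean of the $g_j$. The AM–GM inequality gives $Nr\bar g\le e^{\Delta/N}$, so
$$1\le\frac{\mathrm{vol}(\mathcal T)}{\mathrm{vol}(\mathcal T')}\le\det\Big(\frac dN\mathbf V\mathbf V^T\Big)^{1/2}\cdot\frac{\sqrt N\bar g}{\|\mathbf g\|}\cdot e^{d\Delta/N}.$$
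The eigenvalues $x_i$ of $\frac dN\mathbf V\mathbf V^T$ have mean $1$, so the first two factors are at most $1$ by AM–GM. Hence $\Delta\ge0$, and both factors are at least $e^{-\Delta}$. It follows that
$$\sum_i(\sqrt{x_i}-1)^2\le\sum_i(x_i-1-\log x_i)\le2\Delta,\qquad\Big\|\frac{\mathbf g}{\|\mathbf g\|}-\frac{\mathbf 1}{\sqrt N}\Big\|^2\le2-2e^{-\Delta}\le2\Delta.$$
The matrix $\mathbf W=\sqrt{N/d}\,(\mathbf V\mathbf V^T)^{-1/2}\mathbf V$ therefore satisfies $\|\mathbf V-\mathbf W\|_F\le\sqrt{3\Delta}$. The plane rotation $\mathbf O$ taking $\mathbf 1/\sqrt N$ to $\mathbf g/\|\mathbf g\|$ satisfies $\|\mathbf O-\mathbf I\|_F\le2\sqrt\Delta$. Now $\mathbf W\mathbf O$ has orthogonal rows of length $\sqrt{N/d}$ and annihilates $\mathbf 1$, so it equals $\mathbf Q\mathbf U$ for some $\mathbf Q\in O(d)$. Thus $\|\mathbf V-\mathbf Q\mathbf U\|_F\le(\sqrt3+\sqrt6)\sqrt\Delta$.

(L2): Write $\mathbf g$ as a positive multiple of $\mathbf 1+\mathbf f$ with $\mathbf 1^T\mathbf f=0$. Then
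$$\|\mathbf f\|\le\|\mathbf U\mathbf f\|=\|(\mathbf U-\mathbf V)(\mathbf 1+\mathbf f)\|\le\eta(1+\|\mathbf f\|),$$
so $\|\mathbf f\|\le2\eta$. Together with $\sum_jg_jh_j=1$, this gives $\|Nr\mathbf g-\mathbf 1\|\le C\eta$. Since $\mathbf z=-rd\,\mathbf U\mathbf s$, the barycentric coordinates equal $\mathbf P\mathbf s$, where
$$\mathbf P=(\mathbf g\circ\mathbf h)\mathbf 1^T+rd\,\mathrm{diag}(\mathbf g)\mathbf V^T\mathbf U .$$
This matrix is $\mathbf I$ when $Nr\mathbf g=\mathbf 1$, $\mathbf h=r\mathbf 1$ and $\mathbf V=\mathbf U$. As $\|\mathbf U\|\le\sqrt{3/2}$, comparing rows gives $\|\mathbf P-\mathbf I\|_F\le C\eta$. The vertex matrix is $\mathbf A\mathbf P^{-1}$, so $\mathsf{Err}\le C\eta$. ■

### 4.3. Proof of Lemma 2:

We use three facts on log-concave laws [12]. Linear images of such laws are log-concave. A real log-concave variable $Z$ satisfies $\Pr\{Z\ge\mathbb EZ\}\ge1/e$ (Grünbaum's inequality). It also satisfies $\mathbb EZ^4\le C(\mathbb E|Z|)^4$, and in particular $\mathbb ES_1^4\le C$.

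By subtracting a multiple of $\mathbf 1$ from $\mathbf g$, we may assume $\mathbf g^T(\mathbf 1+\mathbf f)=0$. Let $G$ be an independent Gamma$(k,1)$ variable and $\mathbf X=G\mathbf S/k$. Then $\mathbf X$ has mean $\mathbf 1$ and density proportional to $e^{-\mathbf 1^T\mathbf x}$ on the convex cone $\Gamma$ generated by the support of $\mathbf S$. We must bound $\Pr\{\mathbf g^T\mathbf X\ge0\}$ from below.

Let $\mathbf f'$ be any vector with zero sum and norm at most $3$. Every exchangeable vector $\mathbf Z$ satisfies $\mathbb E(\mathbf f'^T\mathbf Z)^2\le18\,\mathbb EZ_1^2$. So there is a universal $C_3$ such that, with probability at least $0.9$,
$$G\le2k,\quad|\mathbf f'^T\mathbf S|\le C_3,\quad\Big|\sum_if'_iS_i(S_i-1)\Big|\le C_3,\quad\|\mathbf f'\circ\mathbf S\|^2\le C_3. \tag{9}$$
Put $\gamma=3C_3(1+b^{-2})/k$, which is at most $1/200$ by the hypothesis on $k$. Take
$$\mathbf f'=(1+\gamma)\mathbf f,\qquad\mathbf R=\mathbf I+\mathrm{diag}(\mathbf f')+\gamma\mathbf 1\mathbf 1^T/k .$$
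Since $f_i'\ge-0.995$, we have $\log(1+f_i')\ge f_i'-Cf_i'^2$. Hence $\det\mathbf R\ge\prod_i(1+f_i')\ge c$. Since $\mathbf R\mathbf 1=(1+\gamma)(\mathbf 1+\mathbf f)$, the variable $\mathbf g^T\mathbf R\mathbf X$ has mean zero. So the set $\mathcal D\subseteq\Gamma$ on which both (9) and $\mathbf g^T\mathbf R\mathbf X\ge0$ hold has probability at least $1/e-0.1>1/4$.

On $\mathcal D$, the vector $\mathbf R\mathbf S$ is nonnegative, and its coordinates have mean $m\ge1+\gamma/2$. Furthermore,
$$\|\mathbf R\mathbf S-m\mathbf 1\|^2\le\|\mathbf S-\mathbf 1+\mathbf f'\circ\mathbf S\|^2\le kb^2+3C_3\le kb^2m^2 .$$
Thus $\mathbf R\mathcal D\subseteq\Gamma\cap\{\mathbf g^T\mathbf x\ge0\}$. Also $\mathbf 1^T(\mathbf R\mathbf x-\mathbf x)\le2C_3+2\gamma k$ on $\mathcal D$. A change of variables gives
$$\Pr\{\mathbf X\in\mathbf R\mathcal D\}\ge\tfrac14\det(\mathbf R)\,e^{-2C_3-2\gamma k}\ge e^{-C(1+b^{-2})}.\qquad■$$

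### 4.4. Proof of Lemma 3:

Write $\theta=\delta(\mathbf v)$ and $\phi=\phi(\mathbf v)$, and let $\mathbf u_1$ be the normal nearest to $\mathbf v$.

*(Low purity)* Choose a unit vector $\mathbf e\perp\mathbf v$ with $\mathbf u_1=\cos\theta\,\mathbf v-\sin\theta\,\mathbf e$. Consider the points
$$\mathbf z=h(y')\mathbf v+(r\zeta/\tau)\mathbf e+\mathbf w,\qquad y<y'<\phi/50,\quad\tfrac12\le\zeta\le1,\quad\mathbf w\perp\mathbf v,\mathbf e.$$
By (2), $\mathbf z\in\mathcal B$ means $\|\mathbf w\|^2\le(1-r^2)(1-\alpha/N)$, where $\alpha=2y'+y'^2/\tau^2+\zeta^2\in[-\tau,2]$. Under $\nu$, the density of $(y',\zeta)$ on this rectangle is therefore at least
$$\frac d{2\pi}\big[(1-r^2)(1-2/N)\big]^{(d-2)/2}\,\frac{1-r^2}{N\tau}\ge cp.$$
It suffices to show that, given $(y',\zeta)$, we have $\mathbf z\in\mathcal T$ with probability at least $1/2$.

First, $\mathbf u_1^T\mathbf z\le r(1+y'/\tau^2-\theta/(\pi\tau))\le r$. Each other $\mathbf u_j$ makes an angle of at least $\pi/4$ with $\mathbf v$, so $\mathbf u_j^T(\mathbf z-\mathbf w)\le0.8r$ for large $C_0$. If $N=3$, then $\mathbf w=\mathbf 0$ and we are done. Otherwise $\mathbf w$ is uniform in an $(N-3)$-ball of squared radius at most $(N+\tau)r^2/\tau^2$. A cap at relative height $x\in[0,1]$ of a $k$-ball has relative volume at most $(1-x^2)^{k/2}$. Hence
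$$\Pr\{\mathbf u_j^T\mathbf w>r/5\}\le\exp\Big(-\frac{(N-3)\tau^2}{50(N+\tau)}\Big)\le e^{-\min\{\tau^2,N\tau\}/400}\le\frac1{2N}.$$
A union bound finishes this case.

*(High purity)* The vector $\mathbf S=N\mathbf s$ has the law of Lemma 2 with $k=N$ and $b\ge1/\tau$. The size condition of that lemma holds for $k=N$ and $k=d$, because $N\ge N_0$.

If $\theta\ge1/4$, the point $1.02r\mathbf v$ corresponds to $\mathbf f=-1.02\,\mathbf U^T\mathbf v$. This vector is admissible, since $1.02\cos(1/4)<0.99$. Thus $\Pr\{\mathbf v^T\mathbf z\ge1.02r\}\ge e^{-C(1+\tau^2)}$, which suffices.

Let $\theta<1/4$, and write $\mathbf v=\cos\theta\,\mathbf u_1+\sin\theta\,\mathbf e$ with a unit vector $\mathbf e\perp\mathbf u_1$. The slice $S_1=m$ of $\mathcal K$ consists of the points $r(1-m)\mathbf u_1+\mathbf w$ with $\mathbf w$ in
$$\mathcal K_m=\{\mathbf w\perp\mathbf u_1:\ \|\mathbf w\|^2\le1-r^2(1-m)^2,\ \ \mathbf u_j^T\mathbf w\le r(N-m)/d\ \text{ for }j\ge2\}.$$
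For $m\in[0,1]$ and $m'\ge m$, we have $\mathcal K_m\supseteq\sqrt{1-r^2}\,\mathcal K_{m'}$. So the density of $S_1$ at $m$ is at least $e^{-\tau^2/2}$ times its density at $m'$.

Put $\alpha=\phi/50-y\le1$. Markov's inequality gives $\Pr\{S_1\le2\}\ge1/2$. Thus either $\Pr\{S_1\le\alpha\}\ge1/4$, or the density is at least $1/8$ somewhere in $[\alpha,2]$. In both cases
$$\Pr\{S_1<\alpha\}\ge e^{-\tau^2/2}\alpha/8 .$$
Given $S_1=m\le1$, the vector $\frac d{N-m}(S_2,\dots,S_N)$ has the law of Lemma 2, with $k=d$ and
$$b^2=N\big(r^{-2}-(1-m)^2\big)/(N-m)^2\ge\tau^{-2}.$$
The point $\mathbf w=r\mathbf e/2$ corresponds to a vector $\mathbf f$ with $|f_j|\le1/2$ and $\|\mathbf f\|\le1$. So $\mathbf e^T\mathbf z\ge r/2$ has conditional probability at least $e^{-C(1+\tau^2)}$. When this event and $S_1<\alpha$ both occur,
$$\mathbf v^T\mathbf z/r>(1-\alpha)\cos\theta+\tfrac12\sin\theta\ge1-\alpha+\theta/4\ge1+y.\qquad■$$

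### 4.5. Proof of Lemma 4:

For $k\ge0$, put $\xi_k=2^k\xi$ and
$$\mathcal V_k=\{\mathbf v:\delta(\mathbf v)\le\theta_1,\ \xi_k\le\phi(\mathbf v)+\xi<2\xi_k\}.$$
These sets cover the directions in question, and they are empty unless $\xi_k\le2$. Every $\mathbf v\in\mathcal V_k$ has $\delta(\mathbf v)\le2C_2\sqrt N\xi_k/\omega$, since $\phi(\mathbf v)=1$ forces $\xi_k>1/2$. Hence $\mathcal V_k$ has a net of angular mesh $\xi_k/(1000(N+2)\omega)$ with at most $e^{CN\log N}$ points.

By (3), all points $\mathbf v'$ of all these nets satisfy
$$y(\mathbf v')>\phi(\mathbf v')/50-\xi_k/200, \tag{10}$$
except with probability $\sum_ke^{CN\log N-c2^k\xi\lambda}\le e^{-t}$.

Suppose some $\mathbf v\in\mathcal V_k$ had $y(\mathbf v)\le\phi(\mathbf v)/50-\xi_k/100$. Apply (4) with $Y=1$, and note that $\phi$ is $\omega$-Lipschitz. The nearest net point would then violate (10). Therefore $y(\mathbf v)>\phi(\mathbf v)/50-\xi_k/100\ge(\phi(\mathbf v)-\xi)/100$. ■

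### 4.6. Proof of Lemma 5:

We may assume $\theta_1<\pi/2$, so that $\tau>2C_2\sqrt N/\pi$. We choose a universal $Y$ first, and $C_2$ afterwards.

*(No deep facet)* Take a net of the sphere with mesh $1/((N+2Y)\tau)$ and at most $(C(N+2Y)\tau)^d$ points. By (3), a net point has $y(\mathbf v')\le1-Y$ with probability at most $e^{-c\lambda(Y-1)}$. The hypothesis gives $\lambda\ge\max\{t,\frac d6\log(N\tau)\}$. So for large $Y$, by (4), we have $y(\mathbf v)>-Y$ for all $\mathbf v$, except with probability $e^{-t}$.

It remains to consider simplices of volume at most $\mathrm{vol}(\mathcal T)$ with offsets $h_j=h(y_j)$, $y_j>-Y$. For these, (L1) gives $0\le\Delta\le2NY/\tau^2\le1$, and hence $y_j\le4NY$. It also gives a $\mathbf Q$ for which each angle between $\mathbf v_j$ and $\mathbf Q\mathbf u_j$ is at most $\theta_2\triangleq C_4\sqrt N/\tau$. Here $C_4\ge1$ depends only on $Y$, and we take it so large that $\arccos h(-Y)\le\theta_2$. Take $C_2\ge20C_4$, so that $\theta_2\le\theta_1/20$.

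*(Empty mass)* Suppose exactly $k\le N-1$ normals have $\delta(\mathbf v_j)\le\theta_1$. The caps $\mathsf{Cap}(\mathbf v_j,h_j)$ have angular radius at most $\theta_2$, so they are disjoint. Each meets at most one of the caps $\mathsf{Cap}(\mathbf u_i,r)$, and it meets none if $\delta(\mathbf v_j)>\theta_1$.

The function $x\mapsto F(e^x)$ is nonincreasing, and it is convex where $e^x\ge1/\sqrt d$. Since $h_j\ge\cos\theta_2\ge1/\sqrt2$ and $\Delta\ge0$, Jensen's inequality gives $\sum_jF(h_j)\ge Np$. So these caps cover a part of $\mathcal K$ of $\nu$-measure at least $(N-k)p$. For a candidate, they contain no pixel.

*(Rounding)* Put $\gamma=c/(N\log\tau)$. Replace $\mathbf v_j$ by the nearest point $\mathbf v_j'$ of a fixed maximal $\gamma/((N+2Y)\tau)$-separated subset of the sphere. Replace $y_j$ by a multiple of $\gamma$ in $[y_j+\gamma,y_j+2\gamma]$. By (4), each cap is replaced by a subset of itself.

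The formula for $F'$, with (2) and (P2), gives $|\frac{d}{dy}F(h(y))|\le Ce^Yp$ for $y\ge-Y$. So, for small $c$, the rounded caps still cover measure at least $(N-k)(1-1/(2\log\tau))p$ in $\mathcal K$.

*(Counting)* Fix a tuple $(\mathbf v_j')$ arising in this way, together with its $\mathbf Q$. Every $\mathbf Q'$ with $\|\mathbf Q'-\mathbf Q\|\le\theta_2$ has two properties. Each $\mathbf Q'\mathbf u_j$ is within angle $4\theta_2$ of $\mathbf v_j'$, and $\delta(\mathbf Q'\mathbf u_j)\le2\theta_1$ for at least $k$ indices.

Put $E=N^2\log(N\log\tau)$. A given $\mathbf Q'$ has the first property for at most $e^{CE}$ tuples. Integrating over $\mathbf Q'$ and using (P4) and (P5), we find that the number of tuples is at most
$$e^{CE}(C\theta_1)^{k\beta}(c\theta_2)^{-N\beta}\le e^{CE}\tau^{(N-k)\beta}.$$
The rounded offsets contribute a further factor of at most $(CN/\gamma)^N\le e^{CE}$. By (A4), the probability that some rounded configuration contains no pixel is at most
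$$\sum_{k=0}^{N-1}e^{CE}\exp\Big(-(N-k)\Big[\lambda\Big(1-\frac1{2\log\tau}\Big)-\beta\log\tau\Big]\Big).$$
The bracket is at least $(\lambda-\beta\log\tau-\beta)/2$. Under the hypothesis of (S4), the sum is at most $e^{-t}$. ■

### 4.7. Proof of Lemma 6:

Put $\mathbf O=\mathbf Q^T\mathbf Q'$, $P=1-\nu(\mathcal K)\le Np$ and $J=\nu(\mathcal B\setminus(\mathcal T\cup\mathbf O\mathcal T))$. Since $\nu(\mathcal K\cap\mathbf O\mathcal K)=1-2P+J$, independence gives
$$\mathbb E_0[\Lambda_{\mathbf Q}\Lambda_{\mathbf Q'}]=\Big(1+\kappa\frac{J-P^2}{(1-P)^2}\Big)^L\le\exp\frac{\kappa LJ}{(1-P)^2}.$$
Let $\theta_0=8\sqrt{\log(N\tau)}/\tau$, which is less than $\pi/4$ for large $C_0$. Let $k(\mathbf O)$ count the indices $j$ with $\delta(\mathbf O\mathbf u_j)\le\theta_0$. Each $\mathbf O\mathbf u_j$ is within $\theta_0$ of at most one $\mathbf u_i$. Summing (P3) over all pairs of caps gives
$$J\le p\big(k(\mathbf O)+N^2(N\tau)^{-5}\big).$$
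The hypothesis implies $\lambda\le N\log\tau$, so (7) gives $\lambda/(1-P)^2\le\lambda+C(\log\tau)/\tau\le\lambda+1$. Therefore
$$\mathbb E_0[\Lambda_{\mathbf Q}\Lambda_{\mathbf Q'}]\le e^{1+(\lambda+1)k(\mathbf O)}.$$
The matrix $\mathbf O$ is Haar distributed. By (P4), the double integral is at most
$$e\,\mathsf H(\mathcal E)+e\sum_{k\ge1}\big(e^{\lambda+1}(C\theta_0)^\beta\big)^k .$$
Recall that $\lambda\le\beta\ell-t$ and $\beta\ge1/3$. If the constant $c$ in $\ell$ is small, the ratio of this series is at most $e^{-t}/6$, and the choice of $c$ does not depend on $C_0$. The second term is then at most $e^{-t}$. ■

## 5. CONCLUSION AND FUTURE DIRECTION

For noise-free data satisfying (A4), Theorem 1 determines the number of pixels needed for EI up to a fixed power of $N$, at every purity level above $1/\sqrt{N-1}$. Craig's criterion attains this number. Any positive purity margin suffices with unlimited data, whereas polynomially many pixels require a margin of order at least $1/\log N$. When $\log N=o(\log\kappa L)$, the criterion also attains the exact asymptotic critical margin, below which every estimator fails in the worst case. The best power of $N$ in (S1) and (S2), the effect of noise, and the cost of computing a candidate are not settled here.

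## 6. REFERENCES

[1] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, no. 3, pp. 542–552, 1994.

[2] C.-H. Lin, A. Ambikapathi, W.-C. Li, and C.-Y. Chi, "On the endmember identifiability of Craig's criterion for hyperspectral unmixing: A statistical analysis for three-source case," in *Proc. IEEE ICASSP*, 2013.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[5] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

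[6] A. Najafi, S. Ilchi, A. H. Saberi, S. A. Motahari, B. H. Khalaj, and H. R. Rabiee, "On statistical learning of simplices: Unmixing problem revisited," *Ann. Statist.*, vol. 49, no. 3, 2021.

[7] S. A. H. Saberi, A. Najafi, A. Motahari, and B. H. Khalaj, "Fundamental limits of learning high-dimensional simplices in noisy regimes," arXiv:2506.10101, 2025.

[8] J. Li, Y. Guo, and Z. Zeng, "Scalable minimum-volume simplex estimation with non-asymptotic analysis," arXiv:2609.25576, 2026.

[9] L. Gerber, "The orthocentric simplex as an extreme simplex," *Pacific J. Math.*, vol. 56, no. 1, pp. 97–111, 1975.

[10] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[11] S. J. Szarek, "Metric entropy of homogeneous spaces," *Banach Center Publ.*, vol. 43, 1998.

[12] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, no. 3, pp. 307–358, 2007.
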